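# Variable selection with many relevant covariates in strongly mixing spatial semivarying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** With $n$ independent observations, penalized regression can handle a number $s$ of relevant variables that is almost proportional to $n$. For general α-mixing spatial data, the usual arguments stop at $s\approx\sqrt n$. We remove this barrier for the group penalized M-type estimator, covering mean, median, quantile and Huber regression. The covariates are bounded, with comparable second and fourth moments of linear forms. The field either mixes exponentially with a polynomial cardinality factor, or mixes arbitrarily slowly with no cardinality factor. For polynomially many candidates, and up to powers of $\log n$, we allow $s\approx n$ constant coefficients in a linear model, and $s\approx n^{(2\gamma-1)/(2\gamma+1)}$ varying coefficients of smoothness $\gamma$. Under regularity conditions, the estimator has the independent-data rate in the first mixing case and loses only logarithms in the second. Thresholding then selects all signals that dominate this rate. For linear mean regression under exponential mixing, an adaptive version equals the oracle estimator at signals within a logarithmic factor of $n^{-1/2}$. The main tool is a symmetrization inequality for mixing fields, which also yields the restricted isometry property.

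**Keywords** Random field · Strong mixing · Variable selection · Penalized M-type estimator · Symmetrization · Restricted isometry

## 1 Introduction

Penalized variable selection for spatial linear regression was developed by Wang and Zhu (2009) and Chu et al. (2011). Wang (2018) treated semivarying coefficient models with a general convex loss. That paper does not model the dependence. It assumes only the α-mixing condition of Tran (1990) and Hallin et al. (2004), and argues that dependence can be ignored in selecting variables. The number of covariates is fixed there. We ask whether the conclusion survives when the candidates outnumber the sites and many of them are relevant.

For independent data, $s$ relevant variables among $P$ can be estimated once $s\log P$ is small compared with $n$. See Negahban et al. (2012) for M-estimators and Klopp and Pensky (2015) for varying coefficients. The essential step is to show that the empirical loss is curved in all nearly sparse directions at once. This step has been extended to Gaussian time series (Basu and Michailidis 2015) and, by coupling, to β-mixing ones (Wong et al. 2020).

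Coupling is not available for high-dimensional α-mixing fields. Assuming β-mixing instead has a cost. Its coefficients deteriorate with the dimension (Han and Wu 2019), and its spatial version without a cardinality factor forces finite-range dependence (Bradley 1989). Two standard routes remain.

- One can control the Gram matrix entry by entry (van de Geer and Bühlmann 2009). This needs $s^2\log P=o(n)$.
- One can apply an exponential inequality on a net of sparse directions. This works for geometrically mixing time series (Merlevède et al. 2009). The inequalities on $\mathbb Z^N$ are much weaker (Valenzuela-Domínguez et al. 2017), and Remark 1 shows that this route cannot pass $s\log P\approx n^{1/N}$.

For $N\ge2$, neither route goes beyond $s\approx\sqrt n$, and we know of no earlier result that does under α-mixing alone. This paper makes three advances.

(I) We obtain rates and selection consistency for the group penalized M-type estimator with $s$ far above $\sqrt n$ (Theorems 1 and 2). The covariates are bounded and satisfy a fourth moment condition. Under exponential mixing with a polynomial cardinality factor, the rate is that of independent data. Without a cardinality factor, no mixing rate is needed and only logarithms are lost.

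(II) For linear mean regression under exponential mixing, with bounded covariates and subexponential errors, we prove an exact oracle property (Theorem 3). Both the sparsity and the signal strength are within powers of $\log(nP)$ of their independent-data limits.

(III) We prove a symmetrization inequality for mixing fields (Theorem 4). Its cost depends on the logarithm of a linear dimension, not on the entropy of the function class. It gives the restricted isometry property for bounded designs under either mixing condition (Theorem 5).

The idea is to split the sites at random into two halves and to run a Gibbs sampler between the halves. Each step changes an empirical sum by a Rademacher sum. After logarithmically many steps we have a ghost sample whose low-order conditional moments, given the starting half, are almost the unconditional ones. The ghost sample need not be close to independent. Its moments suffice because the excess loss has a suitable quartic minorant.

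Several ingredients have a history. Random splitting gave scalar moment inequalities in Bryc and Smoleński (1993). Combining a random walk of logarithmic length with John's theorem comes from the theory of nonlinear spectral gaps (Naor 2018). Polynomial minorants are a standard device in pseudorandomness (Bazzi 2009). The curvature argument follows the small-ball method of Mendelson (2015). A different symmetrization for dependent data, for the maximum norm, is given by Hill (2025).

Section 2 presents the model and the results. All proofs are in the Appendix.

## 2 Group penalized M-type estimator with many relevant variables

### 2.1 Spatial semivarying coefficient models

Let $O_i=(Y_i,X_i,Z_i,U_i)$, $i\in\mathbb Z^N$, be a strictly stationary field with $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, $U_i\in[0,1]$ and

$$Y_i=X_i^T\alpha_0(U_i)+Z_i^T\beta_0+\epsilon_i. \tag{1}$$

It is observed on an arbitrary set $\mathcal I$ of $n\ge3$ sites. Write $V_i=(X_i^T,Z_i^T)^T$, $P=p+q$ and $\ell=\log(nP)$. Let $S\subset\{1,\dots,P\}$ index the nonzero coefficients. It has $s\ge1$ elements, of which $s_1$ belong to the varying part. The symbol $|\cdot|$ denotes Euclidean norm or cardinality.

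For finite disjoint sets of sites $T,T'$, let $\alpha(T,T')$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over events determined by the observations on $T$ and on $T'$. As in Wang (2018), assume

$$\alpha(T,T')\le\psi(|T|,|T'|)\,\varphi(\operatorname{dist}(T,T')), \tag{2}$$

where $\psi$ is nondecreasing in each argument and $\varphi\downarrow0$. For a constant $B\ge2$, we consider two cases.

**M1.** $\psi(a,b)\le(a+b)^B$ and $\varphi(x)\le Be^{-x/B}$.

**M2.** $\psi\equiv1$, with no condition on how fast $\varphi$ tends to zero.

The law of the field, including $p$, $q$ and $s$, may change with $n$. The quantities $N,B,\psi,\varphi$, the smoothness $\gamma$ and the spline degree are fixed. Constants $c,C>0$ depend only on these.

*Remark 1* These conditions do not restrict $P$. For example, any number of independent scalar fields satisfying M2 jointly satisfy M2 with $2\pi\varphi$ in place of $\varphi$. This follows from Lemma 1 and the tensorization of maximal correlation (Witsenhausen 1975).

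On the other hand, M1 gives weak concentration. Let each site $x$ independently, with probability $e^{-CL}$, mark the cube $x+\{1,\dots,L\}^N$. For large $C$, the indicator field of marked sites satisfies M1 and its mean tends to zero. Yet it equals one on a whole cube of $n=L^N$ sites with probability at least $\exp(-Cn^{1/N})$. Hence a union bound based on a tail inequality valid under M1 can cover at most $\exp(Cn^{1/N})$ directions.

### 2.2 The main results

Take the $K$ B-splines of a fixed degree at least $\gamma$ on $K_0$ equal intervals of $[0,1]$. Let $\pi(u)$ be their vector multiplied by $\sqrt K$. When $p=0$, put $K=K_0=1$; then $U$ plays no role.

The design vector $W_i$ has blocks $W_{ig}=X_{ig}\pi(U_i)$ of size $K_g=K$ for $g\le p$, and $W_{ig}=Z_{i,g-p}$ of size $K_g=1$ for $g>p$. Let $\widehat\theta$ be any minimizer of

$$\frac1n\sum_{i\in\mathcal I}\rho(Y_i-W_i^T\theta)+\sum_{g=1}^P\lambda_g|\theta_g|. \tag{3}$$

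Set $\widehat\alpha_g=\pi^T\widehat\theta_g$ and $\widehat\beta_j=\widehat\theta_{p+j}$. This is the estimator of Wang (2018) with the $L_2$ group penalty and deterministic tuning parameters. We use the following conditions.

**C1.** Each $\alpha_{0g}$ has Hölder norm of order $\gamma>0$ at most $B$.

**C2.** The density of $U$ lies between $1/B$ and $B$.

**C3.** The entries of $V$ are bounded by $B$. For all $v\in\mathbb R^P$,
$$E\{(V^Tv)^2\mid U\}\ge|v|^2/B,\qquad E\{(V^Tv)^4\mid U\}\le B|v|^4 .$$

**C4.** The loss $\rho$ is convex. Its right derivative $\Psi$ satisfies $\Psi(x+1)-\Psi(x)\le B$ for all $x$, and $E\Psi^2(\epsilon)\le B$. For some $b=b(V,U)\in[1/B,B]$,
$$|E\{\Psi(\epsilon+x)\mid V,U\}-bx|\le Bx^2,\qquad|x|\le1 .$$

**C5.** For each $j\ne0$, the pair $(U_0,U_j)$ has a density bounded by $B$, and $E(e^{|\Psi(\epsilon_0)|/B}\mid U_0,U_j)\le B$.

Condition C4 holds for least squares with conditionally centered errors of finite variance. It holds for the check loss when the conditional quantile of $\epsilon$ is zero and the conditional density is uniformly Lipschitz and bounded away from zero there. Huber's loss is covered similarly. The errors may be heteroscedastic and may depend on the covariates at other sites. C5 is used only with M1, and its moment part is automatic for bounded $\Psi$.

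Define
$$\delta^2=\sum_{g\in S}\lambda_g^2+s_1K^{-2\gamma}.$$

**Theorem 1** (Convergence Rate) *Suppose that C1–C4 hold, together with one of the following.*

*(a) M1 and C5 hold, $\ell^{4N+4}\le n$, $\lambda_g=A\{(K_g+\ell)/n\}^{1/2}$ for a sufficiently large constant $A$, and $K\delta^2\ell^{2N+2}\to0$.*

*(b) M2 holds, $\lambda_g=\ell^2(K_g/n)^{1/2}$, and $K\delta^2\to0$.*

*Then*
$$\sum_{g=1}^p\int_0^1(\widehat\alpha_g-\alpha_{0g})^2+|\widehat\beta-\beta_0|^2=O_p(\delta^2).$$

*Remark 2* In the linear model, case (a) gives the rate $s\ell/n$ when $s\ell^{2N+3}=o(n)$. For $P\ge n^{1+c}$, this is the minimax order with independent Gaussian errors (Raskutti et al. 2011), so it cannot be improved. Case (b) gives the rate $s\ell^4/n$ whenever this tends to zero.

With varying coefficients and $K\asymp n^{1/(2\gamma+1)}$, the rate in case (a) is
$$s_1n^{-2\gamma/(2\gamma+1)}+s\ell/n .$$
In both cases $s$ may be as large as $n^{(2\gamma-1)/(2\gamma+1)}$ divided by a power of $\ell$. For polynomial $P$, this exceeds $\sqrt n$ whenever $\gamma>3/2$.

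Let $\nu_g$ be the $L_2$ norm or absolute value of the $g$th true coefficient, and let $\widehat\nu_g$ be that of its estimate. For deterministic thresholds $\tau_g>0$, put $\widehat S=\{g:\widehat\nu_g>\tau_g\}$.

**Theorem 2** (Selection Consistency) *Suppose that the conditions of Theorem 1 hold and $\nu_g\ge2\tau_g$ for all $g\in S$. Then $\sum_{g\in\widehat S\triangle S}\tau_g^2=O_p(\delta^2)$. In particular:*

*(I) if $\min_g\tau_g/\delta\to\infty$, then $\Pr(\widehat S=S)\to1$;*

*(II) if $p=0$ and $\min_g\tau_g/\lambda_g\to\infty$, then $|\widehat S\triangle S|=o_p(s)$.*

Thus signals of fixed size are selected exactly throughout the range of Theorem 1.

For linear mean regression, adaptive weights give exact selection of much weaker signals. Let $J$ be a largest residue class of $\mathcal I$ modulo $\lceil\ell^4\rceil$. Put $m=|J|$, $\lambda=\ell^2m^{-1/2}$ and $\tau=\ell\lambda$. Starting from $\beta^{(0)}=0$, let $\beta^{(h+1)}$ minimize

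$$\frac1{2m}\sum_{i\in J}(Y_i-Z_i^T\beta)^2+\lambda\sum_j 1\{|\beta^{(h)}_j|\le\tau\}\,|\beta_j|. \tag{4}$$

Stop after $\lceil\log_2n\rceil+2$ steps. This is the multi-stage procedure of Zhang (2013), applied to a thinned sample.

**Theorem 3** (Oracle Property) *Let $p=0$ and assume M1. Suppose that the entries of $Z$ are bounded by $B$, the eigenvalues of $EZZ^T$ lie in $[1/B,B]$, $E(\epsilon\mid Z)=0$ and $E(e^{|\epsilon|/B}\mid Z)\le B$. If*
$$s\ell^{5N+4}=o(n)\qquad\text{and}\qquad\min_{j\in S}|\beta_{0j}|\ge\ell^{2N+4}n^{-1/2},$$
*then, with probability tending to one, the output of (4) has support $S$ and equals the least squares estimator computed on $J$ with $S$ known.*

### 2.3 Symmetrization for mixing fields

Let $\eta_i$ be independent random signs, independent of the field. A set of sites is *$d$-separated* if its points are at least $d$ apart.

**Definition 1** For $0<\vartheta<1$, a pair of positive integers $(d,t)$ is *$\vartheta$-admissible* if either

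- $t=1$ and $\psi(n,n)\varphi(d)\le\vartheta^2$; or
- $\psi\equiv1$, $\varphi(d)\le1/(4\pi)$ and $2^{-t}\le\vartheta$.

The next theorem uses only stationarity and (2).

**Theorem 4** (Symmetrization)

*(I) Let $\mathcal F$ be a countable class of integrable functions of one observation. Let $\mathcal L$ be a $k$-dimensional space of square integrable functions. Suppose that each $f\in\mathcal F$ has a minorant $g_f\le f$ in $\mathcal L$ with $Eg_f^2\le\Gamma^2$, and let $\mu_f\le Eg_f$. If $(d,t)$ is $\vartheta$-admissible and $J\subset\mathcal I$ is $d$-separated, then*
$$E\sup_{f}\Big[\sum_{i\in J}\{\mu_f-f(O_i)\}\Big]_+\le2t\,E\sup_f\Big|\sum_{i\in J}\eta_i\{f(O_i)-\mu_f\}\Big|+24|J|k\Gamma\vartheta .$$

*(II) Assume M2. Let $\xi_i=f_i(O_i)$ be centered, square integrable vectors in any $k$-dimensional normed space. Then*
$$\Big(E\Big\|\sum_{i\in\mathcal I}\xi_i\Big\|^2\Big)^{1/2}\le C\log(2k)\Big(E\Big\|\sum_{i\in\mathcal I}\eta_i\xi_i\Big\|^2\Big)^{1/2},$$
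*where $C$ depends only on $N$ and $\varphi$.*

The right sides can be bounded conditionally on the data, so the dependence plays no further part. To see the gain, consider the squares of $s$-sparse linear forms. Their entropy is of order $s\log P$, but they span a space of dimension at most $P^2$.

**Theorem 5** (Restricted Isometry) *Let $1\le s\le n$. Suppose that the entries of $V$ are bounded by $B$, and that $E(V^Tv)^2\le B$ for all unit vectors $v$ with at most $s$ nonzero entries. Put $x=s\ell^{N+4}/n$ under M1 and $x=s\ell^6/n$ under M2. Then, with the supremum over those $v$,*
$$E\sup_v\Big|\frac1n\sum_{i\in\mathcal I}(V_i^Tv)^2-E(V^Tv)^2\Big|\le C(\sqrt x+x).$$

This extends the theorem of Rudelson and Vershynin (2008) from independent rows to mixing fields. It needs no fourth moment condition, so it covers Fourier-type designs.

### 2.4 Issues in practical implementation

Problem (3) and each step of (4) are convex. The Gibbs sampler occurs only in the proofs. The constant $A$ in Theorem 1(a) depends on the constants in the assumptions. The other penalty levels are explicit but conservative, and we have not optimized the powers of $\ell$.

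We do not treat data-driven tuning or limit distributions. Exact selection at signals near $n^{-1/2}$ is proved only in the setting of Theorem 3. The regression theorems also do not cover a polynomial mixing rate combined with a growing cardinality factor.

## 3 Appendix

Write $\|\cdot\|_a$ for the $L_a$ norm of a random variable, and $E_n$ for the average over $\mathcal I$. We use the following published facts.

**F1** (Davydov 1968). If $\xi,\xi'$ have mixing coefficient $\alpha$ and $1/a+1/a'=1/2$, then $|\operatorname{Cov}(\xi,\xi')|\le12\alpha^{1/2}\|\xi\|_a\|\xi'\|_{a'}$.

**F2** (Ledoux and Talagrand 1991, Theorem 4.12). If the $\phi_i$ are 1-Lipschitz and vanish at zero, then $E\sup_x|\sum\eta_i\phi_i(x_i)|\le2E\sup_x|\sum\eta_ix_i|$ over any bounded set of vectors $x$.

**F3** (Khintchine–Kahane inequality, with moment $2\lceil\ell\rceil$). For fixed vectors with $|x_{ig}|\le c_i$, $g\le P$, we have $E\max_g|\sum_i\eta_ix_{ig}|^2\le C\ell\sum c_i^2$.

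**F4** (Giné et al. 2000, Proposition 3.1). Let $\xi_c$ be independent centered Euclidean vectors, and $\sigma^2=\sup_{|v|=1}\sum E(v^T\xi_c)^2$. For $a\ge2$,
$$\big\||\textstyle\sum\xi_c|\big\|_a\le C\big(E|\sum\xi_c|+\sqrt a\,\sigma+a\big\|\max_c|\xi_c|\big\|_a\big).$$

**F5** (Rudelson and Vershynin 2008; Foucart and Rauhut 2013, Lemma 12.36). Take at most $n$ fixed vectors $x_i\in[-B,B]^P$ and $s\le n$. With suprema over $s$-sparse unit vectors,
$$E\sup_v\big|\textstyle\sum\eta_i(x_i^Tv)^2\big|\le C\sqrt s\,\ell^2\sup_v\{\sum(x_i^Tv)^2\}^{1/2}.$$

**F6** (Tropp 2012, matrix Chernoff inequality). Consider independent positive semidefinite $k\times k$ matrices of norm at most $a$, whose expected sum has norm at most $\mu$. Their sum has norm above $2\mu$ with probability at most $ke^{-\mu/(3a)}$.

**F7** (Schumaker 1981). We have $|\pi(u)|^2\le K$ and $c|v|^2\le\int(\pi^Tv)^2\le C|v|^2$. Under C1, each $\alpha_{0g}$ is uniformly within $CK^{-\gamma}$ of a spline.

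**Lemma 1** (Bradley 1993) *Under M2, square integrable functions of the observations on two finite sets at distance at least $d$ have correlation at most $2\pi\varphi(d)$.*

*Proof* We recall the argument, to make clear that the dimension of $O_i$ is irrelevant. Standardize the two functions and let $r>0$ be their correlation. Form their normalized sums $F,F'$ over $h$ common, widely spaced translations. By (2),
$$\Pr(F>0,F'>0)-\Pr(F\ge0)\Pr(F'\ge0)\le\varphi(d).$$
This inequality survives weak limits. As the spacing grows, the $h$ translated pairs become independent. As $h\to\infty$, the limit is then standard bivariate normal with correlation $r$. Hence $\arcsin(r)/(2\pi)\le\varphi(d)$. □

**Lemma 2** *Consider blocks of sites in $\mathcal I$ that are mutually at least $d$ apart. Take a product of $h$ factors, each a function of one observation in these blocks, with $L_{4h}$ norm at most $a$. Its expectation changes by at most $12ha^h\{\psi(n,n)\varphi(d)\}^{1/2}$ when the blocks are made independent.*

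*Proof* Group the factors by block, and detach one group at a time using F1 with two $L_4$ norms. By Hölder's inequality, a product of $j\le h$ factors has $L_4$ norm at most $a^j$. There are at most $h$ steps. □

*Proof of Theorem 4* Let $J_\pm=\{i\in J:\eta_i=\pm1\}$. Given $\eta$, construct a Markov chain as follows. Let $G_0$ be the data on $J_+$ and $G_1$ the data on $J_-$. For $j\ge1$, draw $G_{j+1}$ from the conditional law of the complementary half given that the current half equals $G_j$. Each consecutive pair then has the law of the two halves of the sample, in one order or the other.

For a square integrable function $e$ of one observation $O_i'$ in $G_t$, we have, for each $\eta$,

$$E\big|E\{e(O_i')\mid G_0\}-Ee\big|\le12\vartheta\|e\|_2. \tag{5}$$

In the first case of Definition 1, this is F1 applied to $e$ and the sign of the expression inside the absolute value. In the second case, Lemma 1 shows that each step of the chain contracts centered functions in $L_2$ by a factor of at most $1/2$. The $t$ steps give the factor $2^{-t}\le\vartheta$.

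(I) Let $T_j(f)$ be the sum of $\mu_f-f$ over the observations in $G_j$. Then

$$T_0(f)=\sum_{j=1}^tE\{T_{j-1}(f)-T_j(f)\mid\eta,G_0\}+E\{T_t(f)\mid\eta,G_0\}. \tag{6}$$

For each $j$, the variable $\sup_f|T_{j-1}(f)-T_j(f)|$ has the law of $\sup_f|\sum_J\eta_i\{f(O_i)-\mu_f\}|$.

For the last term, take an orthonormal basis $e_1,\dots,e_k$ of $\mathcal L$. We have $\mu_f-f\le Eg_f-g_f$, and the coordinates of $g_f$ are bounded by $\Gamma$. So this term is at most
$$\Gamma\sum_i\sum_{a=1}^k\big|E\{e_a(O_i')\mid\eta,G_0\}-Ee_a\big| .$$
The bound does not involve $f$. By (5), its expectation is at most $12|J|k\Gamma\vartheta$.

The full sum over $J$ equals $T_0(f)+T_1(f)$. The processes $T_0$ and $T_1$ have the same law, because $\eta$ and $-\eta$ do. This proves (I).

(II) Fix $d$ with $\varphi(d)\le1/(4\pi)$, and let $J$ be a residue class of $\mathcal I$ modulo $d$. Now let $T_j$ be the sum of the vectors $f_i$ evaluated on $G_j$. Put
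$$a=(E\|T_0\|^2)^{1/2},\qquad\mathcal R=\Big(E\Big\|\sum_{i\in\mathcal I}\eta_i\xi_i\Big\|^2\Big)^{1/2}.$$
By Jensen's inequality, the corresponding Rademacher norm over $J$ is at most $\mathcal R$.

John's theorem gives a Euclidean norm with $|x|\le\|x\|\le\sqrt k|x|$. Given $\eta$, the vector $T_t$ is centered, and the chain contracts each of its Euclidean coordinates. Also, $T_t$ has the same unconditional law as $T_0$. Therefore
$$\big(E\|E(T_t\mid\eta,G_0)\|^2\big)^{1/2}\le\sqrt k\,2^{-t}a .$$
The identity (6) now gives $a\le t\mathcal R+\sqrt k\,2^{-t}a$. Take $t=\lceil\log_2(2\sqrt k)\rceil$ to obtain $a\le2t\mathcal R$. Summing over the two halves and the at most $d^N$ classes proves (II). □

We apply part (I) with $\vartheta$ a fixed negative power of $nP$. Under M1 there is an admissible pair with $d=O(\ell)$ and $t=1$. Under M2 there is one with $d=O(1)$ and $t=O(\ell)$. Put $\Lambda=d^Nt^2$. The residue classes $J$ of $\mathcal I$ modulo $d$ are $d$-separated, and

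$$t\sum_J|J|^{1/2}\le(\Lambda n)^{1/2},\qquad\Lambda\le C\ell^N\ \text{under M1},\qquad\Lambda\le C\ell^2\ \text{under M2}. \tag{7}$$

*Proof of Theorem 5* Use the functions $f=\pm(V^Tv)^2$, with $v$ in a countable dense set of $s$-sparse unit vectors. Take $g_f=f$ and $\mu_f=Ef$. Here $k\le P^2$ and $\Gamma\le B^2P$. Choose $\vartheta=(nP)^{-3}$.

Let $a_J=E\sup_f|\sum_J\{f(O_i)-\mu_f\}|$. Theorem 4(I), F5 and Jensen's inequality give
$$a_J\le Ct\sqrt s\,\ell^2(a_J+B|J|)^{1/2}+Ct|J|^{1/2}+C .$$
Hence $a_J\le C\{t\ell^2(s|J|)^{1/2}+t^2s\ell^4\}$. Sum over $J$, use (7), and divide by $n$. □

Put $\zeta=E_n\{W\Psi(\epsilon)\}$. It has mean zero by C4.

**Lemma 3** *Under the conditions of Theorem 1, $\Pr(\max_g|\zeta_g|/\lambda_g>1/2)\to0$.*

*Proof* Since $\delta^2\ge1/n$, we have $K\le n$ for large $n$.

In case (b), apply Theorem 4(II) with the norm $\max_g|x_g|/\sqrt{K_g}$, and then F3. The $L_2$ norm of $\max_g|\zeta_g|/\sqrt{K_g}$ is at most $C\ell^{3/2}n^{-1/2}$. This is $o(\ell^2n^{-1/2})$, as required.

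In case (a), we first bound variances. Fix $g$ and a unit vector $v$, and put $\xi_i=v^TW_{ig}\Psi(\epsilon_i)$. Then $|\xi_i|\le B|\Psi(\epsilon_i)|w(U_i)$ for some $w\ge0$ with $\int w^2\le C$.

Split $\xi_i$ according to whether $w(U_i)\le x$. By F1, the truncated parts at sites $0$ and $j$ have covariance at most $Cx^2e^{-|j|/(2B)}$ in absolute value. By C5 and $\int w1\{w>x\}\le C/x$, the remaining covariance terms are at most $C/x$. Taking $x=e^{|j|/(6B)}$ gives summable covariances. Thus

$$\operatorname{Var}\Big(\sum_{i\in T}\xi_i\Big)\le C|T|\quad\text{for every finite }T. \tag{8}$$

Tile $\mathbb Z^N$ by cubes of side $d=\lceil C_1\ell^2\rceil$. Color them with $2^N$ colors so that cubes of one color are at least $d$ apart. Let $F$ be the sum of $W_{ig}\Psi(\epsilon_i)$ over the sites of $\mathcal I$ of one color. Let $F^*$ be its version with independent cubes, and put $k=\lceil\ell\rceil$.

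The expansion of $|F|^{2k}$ has at most $(Kn^2)^k$ terms. Each is a product of $2k$ factors with $L_{8k}$ norm at most $Ck\sqrt K$. By Lemma 2, $E|F|^{2k}\le E|F^*|^{2k}+1$ when $C_1$ is large. By F4 and (8),
$$\big\||F^*|\big\|_{2k}\le C\big(\sqrt{nK_g}+\sqrt{nk}+k^2n^{1/(2k)}d^N\sqrt{K_g}\big)\le C\{n(K_g+\ell)\}^{1/2}.$$
The last step uses $\ell^{4N+4}\le n$. Sum over the colors. For large $A$, Markov's inequality gives $\Pr(|\zeta_g|>\lambda_g/2)\le e^{-2\ell}$. A union bound over $g$ finishes the proof. □

Let $\theta^*$ consist of $\beta_0$ and the coefficients of the spline approximations in F7, with $\theta_g^*=0$ outside $S$. The approximation error is
$$R=X^T\alpha_0(U)+Z^T\beta_0-W^T\theta^*=V^Te(U),\qquad\sup_u|e(u)|\le C\delta .$$
For $\Delta=\theta-\theta^*$, put $a_\Delta=W^T\Delta-R$ and $\Omega(\Delta)=\sum_g\lambda_g|\Delta_g|$. The residual at $\theta$ is $\epsilon-a_\Delta$. Define
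$$D(a)=\rho(\epsilon-a)-\rho(\epsilon)+a\Psi(\epsilon),$$
$$\omega_h^+=\Psi(\epsilon)-\Psi(\epsilon-h),\qquad\omega_h^-=\Psi(\epsilon+h)-\Psi(\epsilon).$$
The weights $\omega_h^\pm$ are nonnegative and nondecreasing in $h\ge0$, and $D(\pm a)=\int_0^a\omega_h^\pm\,dh$ for $a\ge0$. By C4,

$$|E(\omega_h^\pm\mid V,U)-bh|\le Bh^2,\qquad\omega_h^\pm\le B\qquad(0\le h\le1). \tag{9}$$

Also $E(\omega_h^\pm\mid V,U)\le2Bh$ for every $h\ge0$. Hence

$$ED(-R)\le B\,ER^2\le C\delta^2. \tag{10}$$

**Lemma 4** *Under the conditions of Theorem 1, there are constants $c_0,M_0>0$ with the following property. Fix $M\ge M_0$, put $r=M\delta$, and let $\mathcal D=\{\Delta:|\Delta|=r,\ \Omega(\Delta)\le6\delta r\}$. Then*
$$\Pr\Big\{\inf_{\Delta\in\mathcal D}E_nD(a_\Delta)\ge c_0r^2\Big\}\to1 .$$

*Proof* By continuity, we may replace $\mathcal D$ by a countable dense subset. The constants below do not depend on $M$.

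*Step 1: local scales.* Write $W^T\Delta=V^Tv_\Delta(U)$. By F7, $c_1r^2\le\int|v_\Delta|^2\le Cr^2$. For a knot interval $I$, put $\sigma_I^2=K_0\int_I|v_\Delta|^2$. The coordinates of $v_\Delta$ are polynomials of fixed degree on $I$. Therefore $\sup_I|v_\Delta|\le C\sigma_I$, and clearly $\sigma_I\le C\sqrt K\,r$.

Call $I$ *large* if $\sigma_I^2\ge c_1r^2/2$. Then

$$\sum_{I\text{ large}}\sigma_I^2/K_0\ge c_1r^2/2. \tag{11}$$

If $M_0$ is large enough, $|e|\le\sigma_I/2$ on every large interval. For such intervals, C2 and C3 give

$$E(a_\Delta^2;U\in I)\ge c\sigma_I^2/K_0,\qquad E(a_\Delta^4;U\in I)\le C\sigma_I^4/K_0. \tag{12}$$

*Step 2: a quartic minorant.* Let $\kappa(x)=(x+x^2-x^4)/2$. Since $x^2-x^4\le|x|$, we have $\kappa(x)\le x_+$. For $x\ge1$ we have $\kappa(x)\le(2x^2-x^4)/2\le1/2$. Thus $\kappa(x)\le\min(x_+,1)$ everywhere.

For constants $A_1\ge1\ge A_2>0$ chosen below, put $H_I=A_1\sigma_I$. Let $h_I$ be the integer power of two in $(A_2\sigma_I/2,A_2\sigma_I]$. All $H_I$ are bounded by $H=CA_1\sqrt K\,r$, which tends to zero. We may assume $H\le1$.

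Let $f_\Delta$ be $D$ evaluated at $a_\Delta$ clipped to $[-H,H]$. Then $f_\Delta\le D(a_\Delta)$. Define
$$g_\Delta=\sum_{I\text{ large}}1\{U\in I\}\sum_\pm\omega_{h_I}^\pm\big\{H_I\,\kappa(\pm a_\Delta/H_I)-h_I\big\}.$$

We claim that $g_\Delta\le f_\Delta$. Suppose that $U$ lies in a large interval $I$ and $a_\Delta\ge0$. The term with the minus sign is nonpositive. The other term is at most
$$\omega^+_{h_I}\{\min(a_\Delta,H_I)-h_I\}\le\int_0^{\min(a_\Delta,H)}\omega_h^+\,dh=f_\Delta .$$
The case $a_\Delta<0$ is symmetric. Outside the large intervals, $g_\Delta=0\le f_\Delta$.

Next, note that $H_I\{\kappa(a/H_I)+\kappa(-a/H_I)\}=a^2/H_I-a^4/H_I^3$. By (9), the two weights have the same conditional mean $bh_I$, up to an error $Bh_I^2$. Using (12), the contribution of a large interval to $Eg_\Delta$ is at least
$$\frac{h_I\sigma_I}{K_0}\Big(\frac c{A_1}-\frac C{A_1^3}-CA_2-Ch_I\Big).$$
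Here $h_I\le A_2$, and $c,C$ do not depend on $A_1,A_2$. Choose $A_1$ large and then $A_2$ small. By (11), $Eg_\Delta\ge2c_0r^2$ for some $c_0>0$.

Every $g_\Delta$ lies in the span of the products of three factors: an indicator $1\{U\in I\}$, a weight $\omega_h^\pm$, and a monomial of degree at most four in the entries of $(W,R)$. Only $O(\log2K)$ values of $h$ occur. So this space has dimension at most $(nP)^7$ for large $n$. On a large interval $|a_\Delta|\le C\sqrt P\,\sigma_I$, and hence $|g_\Delta|\le CP^2$.

*Step 3: Rademacher averages.* As a function of $a_\Delta$, the variable $f_\Delta$ is Lipschitz with constant $\omega=\omega_H^++\omega_H^-$. By (9), $E(\omega^2\mid V,U)\le CH$. Put
$$\chi=\max_g(K_g\ell/n)^{1/2}/\lambda_g .$$

Condition on the data. Apply F2 to the vectors $(\omega_iW_i^T\Delta)_{i\in J}$, then use $\Omega(\Delta)\le6\delta r$ and F3. This gives
$$E\sup_{\mathcal D}\Big|\sum_J\eta_i(f_\Delta-f_0)(O_i)\Big|\le12\delta r\,E\max_g\lambda_g^{-1}\Big|\sum_J\eta_i\omega_iW_{ig}\Big|\le C\delta r\chi(nH|J|)^{1/2}.$$

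Here $f_0$ is the same function at $\Delta=0$. It satisfies $Ef_0^2\le E\omega^2R^2\le CH\delta^2$. Since $\chi\sqrt n\,r\ge1$, its Rademacher average obeys the same bound. With $\mu=2c_0r^2$, we obtain
$$E\sup_{\mathcal D}\Big|\sum_J\eta_i\{f_\Delta(O_i)-\mu\}\Big|\le C|J|^{1/2}\{\delta r\chi(nH)^{1/2}+r^2\}.$$

*Step 4: conclusion.* Apply Theorem 4(I) with $\vartheta=(nP)^{-11}$ to each residue class, and sum using (7):

$$E\sup_{\mathcal D}(2c_0r^2-E_nf_\Delta)_+\le C(\Lambda\chi^2H)^{1/2}\delta r+C(\Lambda/n)^{1/2}r^2+Cn^{-4}. \tag{13}$$

In case (a), $\chi^2\le\ell$, so $\Lambda\chi^2H\le CM\ell^{N+1}\sqrt K\,\delta\to0$. In case (b), $\chi^2=\ell^{-3}$, so $\Lambda\chi^2H\le CH\to0$. In both cases $\Lambda/n\to0$ and $r^2\ge1/n$. Thus (13) is $o(r^2)$, and Markov's inequality proves the lemma. □

*Proof of Theorem 1* Fix $M>\max(M_0,3/c_0)$ and put $r=M\delta$. By Lemmas 3 and 4 and (10), the following hold together with probability at least $1-C/M-o(1)$:

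- $|\zeta_g|\le\lambda_g/2$ for all $g$;
- $E_nD(-R)\le M\delta^2$;
- the event in Lemma 4.

Suppose that on this event $|\widehat\theta-\theta^*|>r$. By convexity, there is a $\Delta$ with $|\Delta|=r$ such that (3) is no larger at $\theta^*+\Delta$ than at $\theta^*$. That is,
$$E_nD(a_\Delta)-\zeta^T\Delta+\Omega(\theta^*+\Delta)-\Omega(\theta^*)\le E_nD(-R).$$
We have $|\zeta^T\Delta|\le\Omega(\Delta)/2$ and
$$\Omega(\theta^*+\Delta)-\Omega(\theta^*)\ge\Omega(\Delta)-2\sum_{g\in S}\lambda_g|\Delta_g|\ge\Omega(\Delta)-2\delta r .$$
Hence $E_nD(a_\Delta)+\Omega(\Delta)/2\le3\delta r$. Since $D\ge0$, this puts $\Delta$ in $\mathcal D$. It then gives $c_0r^2\le3r^2/M$, a contradiction.

Thus $|\widehat\theta-\theta^*|=O_p(\delta)$. F7 converts this into the stated bound. □

*Proof of Theorem 2* By Theorem 1 and the triangle inequality, $\sum_g(\widehat\nu_g-\nu_g)^2=O_p(\delta^2)$. Each misclassified index satisfies $|\widehat\nu_g-\nu_g|\ge\tau_g$. This proves the first assertion and (I). For (II), note that $\delta^2=s\lambda_1^2$ when $p=0$. □

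*Proof of Theorem 3* We have $m\ge cn\ell^{-4N}$. Therefore $m/(s\ell^{N+4})\to\infty$, and $\min_S|\beta_{0j}|\ge3\tau$ for large $n$. Put $G=m^{-1}\sum_JZ_iZ_i^T$ and $z=m^{-1}\sum_JZ_i\epsilon_i$.

*Step 1: the design.* Apply Theorem 5 to the sample $J$ with sparsity $2s$. All principal submatrices of $G-EG$ of order at most $2s$ have norm $o_p(1)$, uniformly. So, with probability tending to one, the corresponding submatrices of $G$ have eigenvalues in $[1/(2B),2B]$.

Suppose that $\sum|\Delta_j|\le3\sqrt{2s}\,|\Delta|$. Cut $\Delta$ into blocks of $s$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|\Delta|+s^{-1/2}\sum|\Delta_j|\le6|\Delta|$. Consequently, with probability tending to one, all such $\Delta$ satisfy

$$\Delta^TG\Delta\ge|\Delta|^2/(2B). \tag{14}$$

*Step 2: the oracle estimator.* Let $\widetilde\beta$ be the oracle estimator. Let $w$ be the gradient of the quadratic term of (4) at $\widetilde\beta$, so that $w_j=0$ on $S$.

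Let $G^{[j]}$ and $z^{[j]}$ be the restrictions of $G$ and $z$ to $S\cup\{j\}$. Let $u_j$ be the $j$ coordinate of $(G^{[j]})^{-1}z^{[j]}$. For $j\in S$, $u_j=\widetilde\beta_j-\beta_{0j}$. For $j\notin S$, block inversion gives $|w_j|\le G_{jj}|u_j|\le B^2|u_j|$. We show that

$$\max_j|u_j|=O_p(\ell^{3/2}m^{-1/2})=o_p(\lambda). \tag{15}$$

Consider the polynomial $\Pi(x)=\{1-(1-x/(2B))^L\}/x$, with $L=\lceil C_2\ell\rceil$. Let $F_j$ be the $j$ coordinate of $\Pi(G^{[j]})z^{[j]}$. For large $C_2$, on the event of Step 1, $|F_j-u_j|\le n^{-2}|z^{[j]}|$. Also $\max_j|z^{[j]}|=O_p(\sqrt n)$. It therefore suffices to prove (15) for $F_j$. Put $k=\lceil\ell\rceil$.

First suppose that the observations on $J$ are independent. Given the covariates, $F_j=\sum c_i\epsilon_i$, where $m\sum c_i^2$ is a diagonal entry of $G^{[j]}\Pi(G^{[j]})^2$. The errors are conditionally independent, centered and subexponential. So the conditional $L_{2k}$ norm of $F_j$ is at most $Ck(\sum c_i^2)^{1/2}$.

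On $[0,2B]$ we have $x\Pi(x)^2\le L/(2B)$. Thus $\sum c_i^2\le C\ell/m$ unless $G^{[j]}$ has norm above $2B$. By F6, that exception has probability at most $(s+1)e^{-cm/s}\le e^{-\ell^4}$ for large $n$. On it, $\sum c_i^2\le e^{C\ell^2}$. Hence

$$\|F_j\|_{2k}\le C\ell^{3/2}m^{-1/2}. \tag{16}$$

Now return to the dependent sample. The variable $F_j^{2k}$ is a polynomial of degree $O(\ell^2)$ in the entries of $(Z_i,\epsilon_i)$, $i\in J$. Its absolute coefficients sum to at most $e^{C\ell^3}$. Apply Lemma 2 with single sites as blocks and $d=\lceil\ell^4\rceil$. The expectation differs from its independent-data value by at most $e^{C\ell^3-c\ell^4}\le n^{-2k}$ for large $n$. So (16) remains valid. Since $P^{1/(2k)}\le e$, (15) follows.

In particular, with probability tending to one, $\max_j|w_j|\le\lambda/2$ and $\min_S|\widetilde\beta_j|\ge2\tau$.

*Step 3: the iteration.* Work on the events above. Let $S_h=\{j:|\beta_j^{(h)}|>\tau\}$ and $\Delta=\beta^{(h+1)}-\widetilde\beta$. Multiplying the optimality equations for (4) by $\Delta$ gives
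$$\Delta^TG\Delta+\frac\lambda2\sum_{j\notin S\cup S_h}|\Delta_j|\le\lambda\sum_{j\in S\triangle S_h}|\Delta_j| .$$
If $|S\triangle S_h|\le s$, this implies $\sum|\Delta_j|\le3\sqrt{2s}\,|\Delta|$. Then (14) yields

$$|\Delta|\le2B\lambda|S\triangle S_h|^{1/2}. \tag{17}$$

Every $j\in S\triangle S_{h+1}$ has $|\Delta_j|\ge\tau$. Hence, for large $n$,
$$|S\triangle S_{h+1}|\le(2B/\ell)^2|S\triangle S_h|\le|S\triangle S_h|/2 .$$
Initially $|S\triangle S_0|=s\le n$. So $S_h=S$ at $h=\lceil\log_2n\rceil+1$, and (17) gives $\beta^{(h+1)}=\widetilde\beta$. The support of this estimator is $S$. □
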